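# Root-T Regret for Bayesian Optimization Without a Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process bandits in which the learner knows only that the kernel is shift invariant and has variance at most one. We give a single algorithm whose Bayesian regret is $\sqrt T\cdot\mathrm{polylog}(T)$ for every kernel satisfying a scale-free eigenvalue decay condition. The condition covers Matérn kernels of every smoothness $\nu>0$, squared exponential and spectral mixture kernels, and their sums. For Matérn kernels this is polynomially better than the information gain bound, and the algorithm needs no list or parametric family of kernels. On periodic domains the rate is optimal up to logarithms, even against a learner who knows the kernel. The proof localizes the universal sampling approach to hyperparameter tuning, using a covering theorem for the near-maximizers of an arbitrary stationary Gaussian process.

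## 1 Introduction

Bayesian optimization maximizes an expensive, noisy function by modelling it as a sample from a Gaussian process. Its theory starts from the following problem [SKKS10].

**Problem 1.** *Let $f$ be a centered Gaussian process on $X$ with kernel $k$. In rounds $t=1,\dots,T$, choose $x_t\in X$ and observe $f(x_t)$ plus independent $N(0,1)$ noise. Given $k$, how small can we make*
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_X f-f(x_t)\Big)\,?$$

The general upper bound is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain of $k$. For a Matérn kernel of smoothness $\nu$ in $d$ dimensions it equals $\tilde O(T^{(\nu+d)/(2\nu+d)})$ [VKP21]. In several cases the true rate is known to be smaller, namely $\sqrt T$ up to logarithms.

In practice the kernel is not given. Estimating it is costly, because its fine-scale behaviour determines where the maximum lies, while each sample taken far from the maximum incurs constant regret.

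**Problem 2.** *In Problem 1, tell the learner only that $k$ is shift invariant with variance at most one. Can one algorithm achieve $\mathrm{Reg}_T=\tilde O(\sqrt T)$ for all the standard kernels, whatever their smoothness, lengthscales and frequencies?*

We show that it can. Our starting point is an idea that Meyer and Musco [MM20] used for active regression. A sample from one kernel-independent distribution serves exponentially many shift-invariant kernels at logarithmic cost, so a learner can afford to search a net of kernels. Their distribution spreads over the whole domain, and their guarantee is in mean square. We construct distributions that stay near the maximum, and we obtain guarantees at every point.

### 1.1 Prior work

With a known kernel, Scarlett [Sca18] proved nearly matching $\sqrt T$ bounds for smooth processes in one dimension, and [WTS22] did so for Brownian motion. Iwazaki [Iwa25] obtained $\tilde O(\sqrt T)$ for sufficiently smooth Matérn kernels in higher dimension. See also [TI26, PW26].

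For an unknown prior among $Q$ candidates, Ziomek, Adachi and Osborne [ZAO25] obtain regret $\tilde O(\sqrt{QT\gamma_T})$, with $\gamma_T$ the largest information gain in the list. The bounds of [SC25] also grow polynomially with $Q$. Both allow nonstationary priors. Wang [Wan26] analyzes GP-UCB with estimated covariance parameters.

A separate literature takes $f$ to be a worst-case element of a reproducing kernel Hilbert space. There, [WdF14, BSK19, ZAO24] treat unknown lengthscales, and [KEKP23] obtain logarithmic dependence on the number of models at the rate $T^{3/4}$. In that setting, optimal adaptation to unknown smoothness is impossible [LC18, LS23].

Universal sampling is due to [AKM+19], building on [CP19]. Our pointwise estimator is a nonlinear relative of the reproducing filters in [Ost24], analyzed as a linear eigenvalue statistic [GZ00]. Our covering theorem is related to the isolation lemma [MVV87] and to the count of near-maximizers of Brownian motion in [GVM18]. Its proof uses dissociated sets [TV06] in a way that resembles Cayley graph sparsification [KPS24].

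### 1.2 Contributions

Our main result is Corollary 3, which bounds the regret of one algorithm for every *regular* kernel (Definition 1). It follows from two steps.

- **Estimation.** Suppose $f$ varies by at most $\varepsilon\cdot\mathrm{polylog}$ on a generalized arithmetic progression. Then $\mathrm{polylog}/\varepsilon^2$ queries to the progression determine $f$ to within $\varepsilon/16$ throughout its core, with no knowledge of the kernel (Section 4).
- **Covering.** For every shift-invariant kernel, the $\varepsilon$-optimal points are covered by the cores of few such progressions, each consisting only of nearly optimal points. On a finite group, the expected number needed is $O(1)$ (Section 5).

Corollary 4 answers Problem 2. It also gives regret $\mathrm{poly}(d,\log T)\sqrt T$ for additive models with unknown directions on a $d$-dimensional torus. Theorem 5 is the lower bound. Our results are statistical: the algorithm uses exhaustive search, and the powers of the logarithm are large.

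## 2 Preliminaries

### 2.1 Domains and Shift Invariant Kernels

The domain $X$ is either a finite abelian group $G$, or the grid $\{1,\dots,M\}^d$ inside $G=\mathbb Z^d$. In the grid case, constants may depend on $d$. Let $N=|X|\ge2$.

The real process $f$ is defined on all of $G$, with $\mathbb E f(x)f(y)=k(x-y)$ and $k(0)\le 1$. By Bochner's theorem, $k(h)=\int\chi(h)\,d\mu(\chi)$ for a measure $\mu$ on the characters of $G$. Write
$$\Delta(x)=\max_X f-f(x),\qquad X_\varepsilon=\{x\in X:\Delta(x)\le\varepsilon\}.$$

The *span* of $h_1,\dots,h_j$ is the set of sums $\sum e_ih_i$ with $e_i\in\{-1,0,1\}$. The family is *dissociated* if only the trivial such sum is zero. Every set lies in the span of any maximal dissociated subfamily.

A dissociated family has distinct subset sums. For a family in $X-X$, this gives $2^j\le N$ on a group and $2^j\le(jM)^d$ on a grid. We can therefore fix an integer $m=O(\log N)$ bounding the size of all such families.

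Let $L$ be the least power of two above $C_0\log^2(NT)$, for a sufficiently large constant $C_0$. In particular $m^2\le L$. An event has *overwhelming probability* if it fails with probability at most $(NT)^{O(1)}e^{-L}$. For the upper bounds we assume $T\ge L^2$, since otherwise they are trivial.

### 2.2 Spectral Tails and Regular Kernels

For a finitely supported distribution $\omega$, let $\|g\|_\omega^2=\sum_u\omega(u)g(u)^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $\Sigma_\omega(u,v)=\sqrt{\omega(u)\omega(v)}\,k(u-v)$. Define
$$\mathrm{tail}(\omega,R)=\sum_{i>R}\lambda_i=\min_{\dim V\le R}\mathbb E\,\mathrm{dist}_\omega(f,V)^2,$$
where $V$ ranges over deterministic spaces of real functions.

**Definition 1 (Regular kernel).** Let $D\ge1$ and $p\ge0$. A kernel is *$(D,p)$-regular* on a set if, for all finitely supported distributions $\omega$ on that set, all integers $R\ge1$ and all $A\ge1$,
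$$\mathrm{tail}(\omega,DRA^p)\le \mathrm{tail}(\omega,R)/A+T^{-2}.$$

In words, reducing the approximation error by a factor $A$ multiplies the rank by a polynomial in $A$. This excludes processes such as white noise on a very large domain.

Call a kernel on $\mathbb R^r$ or $\mathbb R^r/\mathbb Z^r$ *Matérn-type* if its spectral density, or its spectral mass function, is within constant factors of $(1+|\xi|)^{-2\nu-r}$ for some $\nu>0$.

**Claim 1.**

1. *A Matérn-type kernel is regular on $[0,1]^r$ or on the torus, with $p=r/(2\nu)$ and $D=O(\log T)^{1+p}$.*
2. *Suppose all but $T^{-2}/2$ of the spectral mass lies in $q$ balls of radius $F$. Then the kernel is regular on $[0,1]^r$, with $p=0$ and $D=q\cdot O(F+\log T)^r$.*
3. *A convex combination of $q$ kernels that are $(D,p)$-regular is $(qD,p)$-regular. Composing a kernel with a homomorphism that maps into its domain preserves regularity.*

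Claim 1 is proven in Appendix A. Its second part covers squared exponential, sinc and spectral mixture kernels.

### 2.3 Local Universal Sampling

**Definition 2 (Design).** A *design* consists of a point $x_0$ and generators $h_1,\dots,h_j$, with $0\le j\le m$, whose *support*
$$\Big\{x_0+\sum c_ih_i:\ c_i\in\mathbb Z,\ |c_i|\le 2m+1\Big\}$$
lies in $X$. Its *core* is $x_0+\mathrm{span}(h_1,\dots,h_j)$.

Let $\alpha$ be the law of $\sum c_ih_i$ for independent uniform $c_i\in\{-m,\dots,m\}$. Define $\alpha^+$ likewise with $|c_i|\le m+1$. The *sampling distribution* $\omega$ is the law of $x_0+U-V$ for independent $U\sim\alpha^+$ and $V\sim\alpha$.

There are at most $N^{m+2}\le e^{L/4}$ designs. For $x$ in the core and a real function $g$ on the support, define the symmetric matrix
$$H_x[g](u,v)=\sqrt{\alpha(u)\alpha(v)}\;\frac{g(x+u-v)+g(x-u+v)}2 .$$
Since $(1+\frac2{2m+1})^m\le e$, we have $\alpha(u)\le e\,\alpha^+(u+x-x_0)$. Therefore
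$$\mathrm{tr}\,H_x[g]=g(x),\qquad \|H_x[g]\|_F^2\le e\,\|g\|_\omega^2. \tag{1}$$
One kernel-independent distribution thus controls these matrices at every point of the core.

## 3 Technical Overview

We first define the models to be searched. On a group, the *dictionary* consists of the real and imaginary parts of all characters. On a grid, we use the characters $e^{2\pi i\theta\cdot x}$ with $\theta\in(7dMT)^{-1}\mathbb Z^d$. In both cases the dictionary has size $(NT)^{O(1)}$. A function is *$R$-sparse* if it is a linear combination of $R$ dictionary functions. The choices of these $R$ functions play the role of the net of kernels in [MM20].

Fix a design, and powers of two $R\le T$ and $1/T\le\delta\le B\le L^9$. Consider all $R$-sparse functions clipped to an interval $[iB,(i+2)B]$, $i\in\mathbb Z$, that meets $[-L,L]$. Let $\mathcal G(R,B,\delta)$ be a smallest subset of this class that covers it to within $\delta/8$ in $\|\cdot\|_\omega$. A clipped $R$-dimensional space has pseudo-dimension at most $R$, so it has such a cover of size $(2B/\delta)^{O(R)}$ [Hau92]. Hence
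$$\log|\mathcal G(R,B,\delta)|=O(R\log NT)\le RL. \tag{2}$$

Below, $C$ is a large constant and $s_\tau(t)=\mathrm{sign}(t)\max(|t|-\tau,0)$. We apply $s_\tau$ to a symmetric matrix through its eigenvalues.

**Algorithm 1: Fit$(\omega,B,\delta)$.** For $R=1,2,4,\dots$, run the following stage.

1. Draw $\lceil CRL(B/\delta)^4\rceil$ independent points from $\omega$.
2. Query each point $\lceil CL/\delta^2\rceil$ times and average the answers.
3. If some $g\in\mathcal G(R,B,\delta)$ fits the averages with root mean square error at most $\delta/2$, return $(R,g)$.

**Algorithm 2: Estimate(design, $\varepsilon$).** Set $B=L^8\varepsilon$.

1. Let $R$ be the sparsity returned by Fit$(\omega,B,\varepsilon/L)$, and set $\tau=\varepsilon/(RL^3)$.
2. Let $g$ be the function returned by Fit$(\omega,B,\tau/L^9)$.
3. Return $\hat f(x)=\mathrm{tr}\,s_\tau(H_x[g])$ for every $x$ in the core.

**Algorithm 3: Optimize$(X,T)$.** Set $\varepsilon_j=2^{-j}L$ and $\kappa=8\log_2L$, and set $S_j=X$ for $j\le0$. For $j=0,1,2,\dots$, run the following phase. Halt as soon as $T$ queries have been made.

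1. Cover $S_j$ by the cores of as few designs as possible, among designs supported in $S_{j-\kappa}$.
2. Run Estimate with $\varepsilon_j$ on each design. Keep any one estimate $\hat f(x)$ for each $x\in S_j$.
3. Set $S_{j+1}=\{x\in S_j:\hat f(x)\ge\max_{S_j}\hat f-3\varepsilon_j/8\}$.

Single points are designs, so the cover in step 1 exists. The analysis has two parts: each call to Estimate is accurate and cheap, and each phase makes few calls.

## 4 Sampling a Flat Design with Exponentially Many Models

**Theorem 1.** *With probability at least $1-e^{-L/2}$, the following hold for every call to Estimate in which $f$ varies by at most $L^8\varepsilon$ on the support of the design.*

1. *If the call finishes, then $|\hat f-f|\le\varepsilon/16$ on the core.*
2. *If $k$ is $(D,p)$-regular on $X$, the call makes at most $W/\varepsilon^2$ queries, where $W=D^{2p+7}L^{O((1+p)^2)}$.*

Theorem 1 is proven in Appendix B. Its first part needs no regularity.

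The main observation is that a Gaussian sample path is very unlikely to be simpler than its kernel. If a sparse model fits $f$, then the unknown kernel has a small spectral tail. This certifies the estimate. Applied to a constant model, it also shows that a design on which $f$ is flat has small effective rank, however large $\gamma_T$ may be.

## 5 Covering the Near-Optimal Set

**Theorem 2.** *Let $k$ be any shift-invariant kernel. There are random integers $J_\varepsilon$, depending only on $f$, with $\mathbb EJ_\varepsilon=O(1)$ on a group and $\mathbb EJ_\varepsilon=L^{O(d)}$ on a grid, such that the following holds with overwhelming probability. For every $\varepsilon>0$, the set $X_\varepsilon$ is covered by the cores of $J_\varepsilon$ designs supported in $X_{L^8\varepsilon/2}$.*

Theorem 2 is proven in Appendix C. Together, the two theorems give our main result.

**Corollary 3.** *Algorithm 3 receives only $X$ and $T$. For every shift-invariant kernel with $k(0)\le1$ that is $(D,p)$-regular on $X$,*
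$$\mathrm{Reg}_T\le D^{p+4}\,L^{O((1+p)^2)}\sqrt T,\qquad L=O(\log^2 NT).$$

*Proof.* Work on the events of Theorems 1 and 2. We show by induction that
$$X_{\varepsilon_j/2}\subseteq S_j\subseteq X_{\varepsilon_j}.$$
This holds for $j\le0$, since the event of Theorem 1 includes $\max_X|f|\le2\sqrt L$.

In phase $j$, every support lies in $S_{j-\kappa}\subseteq X_{L^8\varepsilon_j}$, so Theorem 1 applies. As $S_j$ contains a maximizer, each estimated gap is within $\varepsilon_j/8$ of the true gap. Step 3 therefore keeps all points with $\Delta\le\varepsilon_j/4$ and none with $\Delta>\varepsilon_j/2$. This completes the induction.

The designs of Theorem 2 are supported in $X_{\varepsilon_{j-\kappa}/2}\subseteq S_{j-\kappa}$. So phase $j$ uses at most $J_{\varepsilon_j}$ designs and at most $J_{\varepsilon_j}W/\varepsilon_j^2$ queries. Each query has regret at most $L^8\varepsilon_j$. Splitting the phases at $\varepsilon_*=\sqrt{W/T}$, the expected regret on the good event is at most
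$$L^8\varepsilon_*T+\sum_{\varepsilon_j>\varepsilon_*}\frac{L^8W\,\mathbb EJ_{\varepsilon_j}}{\varepsilon_j}\le L^{O(1)}\sqrt{WT}.$$
The regret never exceeds $2T\max_X|f|$, so by Cauchy–Schwarz the bad event contributes $O(1)$. ∎

**Corollary 4.**

1. *For each $d$, one algorithm on $[0,1]^d$ has regret $\sqrt T(\log T)^{O(1)}$ for every finite convex combination of Matérn-type, squared exponential, sinc and spectral mixture kernels of variance at most one. The implied constants depend on the kernel, but the algorithm does not.*
2. *On $\mathbb Z_M^d$, let $k(h)=\sum_{i=1}^qw_i\,k_i(A_ih/M)$. Here $w$ is a probability vector, the $A_i\in\mathbb Z^{r\times d}$ are arbitrary, and each $k_i$ is Matérn-type on the $r$-torus with variance at most one. Algorithm 3 has regret $(qd\log MT)^{O(1)}\sqrt T$. The implied constants depend only on $r$ and on the smoothness and comparison constants of the $k_i$.*

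*Proof.* Combine Claim 1 with Corollary 3. For the first part, use a grid with $M=\lceil T^{\log T}\rceil$ points per side. Each listed kernel satisfies $\mathbb E(f(x)-f(y))^2=O(|x-y|^\beta)$ for some $\beta>0$. By Dudley's entropy bound, restricting to the grid costs $O(TM^{-\beta/2}\sqrt{\log M})=O(1)$. ∎

For the lower bound, define
$$\rho(h)=\big[\mathrm{Var}\big(2f(0)-f(h)-f(-h)\big)\big]^{1/4}=\Big(\int|1-\chi(h)|^4\,d\mu\Big)^{1/4}.$$
This function is symmetric, and it is subadditive by Minkowski's inequality.

**Theorem 5.** *On a finite abelian group, let $t=\rho(h)^2>0$ for some $h$. Every algorithm, even one that knows $k$, has $\mathrm{Reg}_T\ge\min(Tt,1/t)/L^{O(1)}$.*

Theorem 5 is proven in Appendix C. Consider a fixed nonconstant continuous kernel on a sufficiently fine torus grid, with $T$ large. The unit steps have $\rho^2\le T^{-1/2}$, and some lag has $\rho^2\ge T^{-1/2}$. Walking to that lag, subadditivity gives an $h$ with $T^{-1/2}\le\rho(h)^2\le4T^{-1/2}$. The regret is then at least $\sqrt T/L^{O(1)}$. For periodic Matérn kernels, knowing the kernel is therefore worth at most a polylogarithmic factor.

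## 6 Conclusion

The rate $\sqrt T$ can be attained up to logarithms without specifying a kernel or a family of kernels. The worst-case obstacle to adaptation is a narrow peak hidden in an otherwise simple function. Stationary Gaussian sample paths almost never contain such a peak, and universal sampling lets the learner certify this near the optimum.

Several questions remain open. We do not have an efficient implementation. Our polynomial dependence on dimension and our lower bound are proven only on domains without boundary. We also do not know whether one algorithm can compete with the Bayes-optimal policy for every stationary kernel, including irregular ones.

## Appendix A: Regularity Bounds

*Proof of Claim 1.* **Part 1.** We use the adaptive partition of Birman and Solomyak [BS67].

On a cube of side $u\le1$, discard the frequencies $|\xi|>1/u$ and Taylor expand the others to degree $\lfloor\nu\rfloor$. This approximates $f$ by a polynomial whose mean square error at each point is at most
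$$\int_{|\xi|\le1/u}O(u|\xi|)^{2\lfloor\nu\rfloor+2}\,d\mu+\mu(|\xi|>1/u)=O(u^{2\nu}). \tag{3}$$
A uniform partition then gives $\mathrm{tail}(\omega,R)\le T^{-2}$ once $R$ exceeds a constant times $T^{r/\nu}$. So assume $R=O(T^{r/\nu})$.

Set $\sigma=\max(\mathrm{tail}(\omega,R),T^{-2})$, so that $\lambda_{2R}\le\sigma/R$. Call a dyadic cube $Q$ of side $u$ *heavy* if $\omega(Q)u^{2\nu}>C\sigma/R$. Only $O(\log T)$ levels contain heavy cubes.

We claim that each level contains at most $2\cdot5^rR$ of them. Otherwise, choose $2R$ heavy cubes of side $u$ whose threefold dilates have disjoint interiors. Let $b_i$ be rescaled copies of a fixed smooth bump, equal to one on these cubes and supported inside the dilates.

The reproducing kernel norm $\|\cdot\|_k$ is equivalent to the Sobolev norm of order $\nu+r/2$. For $g=\sum c_ib_i$, interpolation between integer orders gives $\|g\|_k^2=O(u^{-2\nu})\sum c_i^2$. On the other hand, $\|g\|_\omega^2\ge(C\sigma/R)u^{-2\nu}\sum c_i^2$. The $\lambda_i$ are the max-min values of $\|g\|_\omega^2/\|g\|_k^2$. For large $C$ we get $\lambda_{2R}>\sigma/R$, a contradiction.

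Recursively splitting heavy cubes therefore yields a partition into $O(R\log T)$ cubes, none of them heavy. Split each into $b^r$ equal parts and apply (3). The resulting space of piecewise polynomials has dimension $O(b^rR\log T)$ and error $O(b^{-2\nu}\sigma\log T)$. Taking $b=O(A\log T)^{1/(2\nu)}$ makes the error at most $\sigma/A$.

**Part 2.** For $\xi$ in the ball with center $c$, Taylor expand $e^{2\pi i(\xi-c)\cdot x}$ to degree $O(F+\log T)$. The squared error is at most $T^{-2}/2$. The real and imaginary parts of $e^{2\pi ic\cdot x}$ times monomials thus span a space of the stated dimension with total error at most $T^{-2}$.

**Part 3.** The quantity $\mathbb E\,\mathrm{dist}_\omega(f,V)^2$ is linear in the kernel. For $k=\sum w_ik_i$ and every $R$, this gives
$$\mathrm{tail}_k(\omega,qR)\le\sum_iw_i\,\mathrm{tail}_{k_i}(\omega,R)\le\mathrm{tail}_k(\omega,R).$$
Apply the first inequality at rank $DRA^p$, then regularity of each $k_i$, then the second inequality at rank $R$. Finally, composing with a homomorphism replaces $\omega$ by its pushforward and leaves the nonzero eigenvalues unchanged. ∎

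## Appendix B: Estimation Guarantees

Fix a design. Lemmas 1, 2 and 4 concern only the randomness of $f$.

### B.1 Fitting in Mean Square

**Lemma 1.** *For each integer $R\ge1$, with overwhelming probability some $2R$-sparse $g$ satisfies*
$$\|f-g\|_\omega^2=O(L)\big(\mathrm{tail}(\omega,R)+T^{-2}\big).$$

*Proof.* For any space $V$,
$$\mathbb E\,\mathrm{dist}_\omega(f,V)^2=\int\big[\mathrm{dist}_\omega(\mathrm{Re}\,\chi,V)^2+\mathrm{dist}_\omega(\mathrm{Im}\,\chi,V)^2\big]d\mu .$$
Rounding a character to the dictionary changes it by at most $1/T$ on $X$. It therefore changes the square root of this expression by at most $1/T$. After rounding, the expression is the squared Frobenius error of projecting onto $V$ a matrix whose columns are scaled dictionary functions.

Every matrix has at most $2R$ columns whose span achieves at most twice the optimal rank-$R$ squared Frobenius error [GS12]. So some span $V$ of $2R$ dictionary functions has expected squared error $O(\mathrm{tail}(\omega,R)+T^{-2})$.

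The residual of projecting $f$ onto $V$ is Gaussian at each point. With overwhelming probability, it is everywhere at most $2\sqrt L$ standard deviations. ∎

**Lemma 2.** *Fix $R,B,\delta$. With overwhelming probability, if some $g\in\mathcal G(R,B,\delta)$ has $\|f-g\|_\omega\le\delta$, then $\mathrm{tail}(\omega,RL^2)\le2\delta^2$.*

*Proof.* Put $n=RL^2$ and suppose $\mathrm{tail}(\omega,n)>2\delta^2$. Let $a_i=\min(\lambda_i,\lambda_n)$ and $\sigma=\sum a_i$. Then $\sigma\ge n\lambda_n$ and $\sigma>2\delta^2$.

Let $\xi_i$ be independent standard normals. For fixed $g$, Anderson's inequality and the lower tail bound for weighted chi-squares [LM00, Lemma 1] give
$$\Pr[\|f-g\|_\omega\le\delta]\le\Pr\Big[\sum a_i\xi_i^2\le\sigma/2\Big]\le\exp\Big(-\frac{\sigma^2}{16\sum a_i^2}\Big)\le e^{-n/16}.$$
The last step uses $\sum a_i^2\le\lambda_n\sigma$. A union bound using (2) finishes the proof. ∎

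**Lemma 3.** *Condition on $f$ and on the past. Suppose $|f|\le L$ and $f$ varies by at most $B$ on the support. In a stage of Fit that finishes within the horizon, the following hold with overwhelming probability.*

1. *Any returned $g$ satisfies $\|f-g\|_\omega\le\delta$.*
2. *If an $R$-sparse function is within $\delta/8$ of $f$ in $\|\cdot\|_\omega$, the stage returns.*

*Proof.* Every average is within $\delta/8$ of its true value with overwhelming probability.

For $g\in\mathcal G$, the function $f-g$ varies by at most $3B$. So either $|f-g|>B$ everywhere on the support, and $g$ is rejected, or $|f-g|\le4B$ everywhere. For all $g$ of the second kind, Hoeffding's inequality and (2) show that the empirical mean of $(f-g)^2$ is within $\delta^2/16$ of $\|f-g\|_\omega^2$.

A returned $g$ thus has $\|f-g\|_\omega^2\le(5\delta/8)^2+\delta^2/16<\delta^2$.

For the second part, clip the sparse function to an allowed interval containing the range of $f$. This does not increase its error, so some $g\in\mathcal G$ is within $\delta/4$ of $f$. Its observed error is at most $\delta/\sqrt8+\delta/8<\delta/2$. ∎

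### B.2 From Mean Square to Pointwise Error

**Lemma 4.** *Fix $x$ in the core, an integer $n$, and $\tau>0$. With overwhelming probability,*
$$\big|f(x)-\mathrm{tr}\,s_\tau(H_x[f])\big|\le4n\tau+2\sqrt{L\cdot\mathrm{tail}(\omega,n)}.$$

*Proof.* Let $H=H_x[f]$ and $\eta(t)=t-s_\tau(t)$. The function $\eta$ is odd and $1$-Lipschitz, with total variation $2\tau$. By (1), we must bound $|\mathrm{tr}\,\eta(H)|$.

Let $P$ project onto the top $n$ eigenvectors of $\Sigma_\alpha$, and put $H'=(I-P)H(I-P)$. Since $H-H'$ has rank at most $2n$, the two eigenvalue counting functions differ by at most $2n$ everywhere. Hence
$$|\mathrm{tr}\,\eta(H)-\mathrm{tr}\,\eta(H')|\le4n\tau.$$

Define the unit vectors $e_\chi(u)=\sqrt{\alpha(u)}\chi(u)$. Then $\Sigma_\alpha=\int e_\chi e_\chi^*\,d\mu$, so
$$\int\|(I-P)e_\chi\|^2d\mu=\mathrm{tail}(\alpha,n)\le\mathrm{tail}(\omega,n).$$
The inequality holds because $\omega$ is a mixture of translates of the symmetric distribution $\alpha$, and every translate has the same tail.

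Write the values of $f$ as a linear image of a standard Gaussian vector. A unit change in that vector changes $f$ by a function $y\mapsto\int a(\chi)\chi(y)\,d\mu$ with $\|a\|_{L_2(\mu)}\le1$. It therefore changes $H'$ by the symmetric part of
$$\int a(\chi)\chi(x)\,(I-P)e_\chi e_\chi^*(I-P)\,d\mu .$$
This matrix has nuclear norm at most $\int|a|\,\|(I-P)e_\chi\|^2d\mu\le\sqrt{\mathrm{tail}(\omega,n)}$.

By Lidskii's inequality, $\mathrm{tr}\,\eta(H')$ is Lipschitz in the Gaussian vector with that constant. It is odd in $f$, so its mean is zero. Gaussian concentration completes the proof. ∎

**Lemma 5.** *If $f$ and $g$ each vary by at most $2B$ on the support, and $\tau\le B$, then for every $x$ in the core,*
$$\big|\mathrm{tr}\,s_\tau(H_x[f])-\mathrm{tr}\,s_\tau(H_x[g])\big|\le(4B/\tau)\,\|f-g\|_\omega .$$

*Proof.* A constant function gives a matrix of rank at most one. So each matrix is within Frobenius distance $B$ of rank one, and has at most $1+B^2/\tau^2$ eigenvalues outside $[-\tau,\tau]$.

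Pair the eigenvalues of the two matrices in sorted order. At most $4B^2/\tau^2$ pairs contribute to the difference. Since $s_\tau$ is $1$-Lipschitz, Cauchy–Schwarz and the Hoffman–Wielandt inequality bound it by $(2B/\tau)\|H_x[f-g]\|_F$. Now apply (1). ∎

### B.3 Proof of Theorem 1

A stage of Fit can finish only if $\delta^2\ge1/T$ and $R\le T$. All parameters are powers of two, so only $(NT)^{O(1)}$ choices of parameters and of $x$ matter.

Take a union bound for Lemmas 1, 2 and 4 over these choices and over all $e^{L/4}$ designs. This accounts for the adaptive choice of designs. Include Lemma 3 for each of the at most $T$ stages, and the event $\max_X|f|\le2\sqrt L$. The total failure probability is at most $e^{-L/2}$.

**Accuracy.** By Lemmas 3 and 2, the first fit certifies $\mathrm{tail}(\omega,RL^2)\le2\varepsilon^2/L^2$. The second fit gives $\|f-g\|_\omega\le\tau/L^9$. Lemma 4 with $n=RL^2$ and Lemma 5 then give
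$$|\hat f(x)-f(x)|\le\frac{4\varepsilon}L+\frac{3\varepsilon}{\sqrt L}+\frac{4\varepsilon}L\le\frac\varepsilon{16}.$$

**Cost.** The function $f$ is within $B/2$ of a constant, and so within $B$ of a member of $\mathcal G(1,B,B)$. Lemma 2 gives $\mathrm{tail}(\omega,L^2)\le2B^2$.

Consider a call to Fit with $\delta^2\ge1/T$. Apply regularity with $A=(LB/\delta)^2$. Since $T\ge L^2$,
$$\mathrm{tail}\big(\omega,DL^2(LB/\delta)^{2p}\big)+T^{-2}\le4\delta^2/L^2.$$
By Lemmas 1 and 3, the call does not go beyond sparsity $4DL^2(LB/\delta)^{2p}$. Summing over its stages, it makes
$$O\big(DL^{4+2p}(B/\delta)^{2p+6}/B^2\big) \tag{4}$$
queries. If $\delta^2<1/T$, or if the sparsity bound exceeds $T$, then (4) holds anyway because at most $T$ queries are made.

The first call has $B/\delta=L^9$, so it returns $R\le4DL^{2+20p}$. The second has $B/\delta=RL^{20}\le4DL^{22+20p}$. Substituting into (4) and using $B\ge\varepsilon$ gives the bound $W/\varepsilon^2$. ∎

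## Appendix C: Near-Maximizers of Stationary Processes

### C.1 A Perturbation that Favours One Point

**Lemma 6.** *Let $t>0$, and suppose $F_t=\{h\in X-X:\rho(h)^2\ge t\}$ is nonempty. There are a function $\psi\ge0$ and standard normal variables $Z_x$, linear in $f$, such that $c_x(y)=\mathrm{Cov}(Z_x,f(y))$ satisfies*
$$c_x(x)-c_x(y)=\psi(y-x),\qquad \psi(h)\ge\frac t{16L}\quad\text{for all }h\in F_t.$$

*Proof.* Let $v_h(\chi)=|1-\chi(h)|^2$. Its norm in $L_2(\mu)$ is $\rho(h)^2$. Let $\bar v=\sum_h\pi(h)v_h$ be a point of minimum norm in the convex hull of $\{v_h:h\in F_t\}$.

Draw $h_1,\dots,h_{2m}$ independently from $\pi$. A maximal dissociated subfamily has at most $m$ members, so at least half of the $h_i$ lie in the span of the others. By symmetry, some fixed $h\in F_t$ lies in $\mathrm{span}(h_2,\dots,h_{2m})$ with probability at least $1/2$.

On that event, the triangle inequality and Cauchy–Schwarz give $v_h\le2m\sum_{i\ge2}v_{h_i}$ pointwise. Taking expectations gives $v_h\le8m^2\bar v$. Hence $\|\bar v\|\ge t/(8L)$.

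Now set
$$Z_x=\frac1{\|\bar v\|}\sum_h\pi(h)\big(2f(x)-f(x+h)-f(x-h)\big).$$
Then $\mathrm{Var}\,Z_x=1$ and $c_x(y)=\|\bar v\|^{-1}\int\bar v(\chi)\,\mathrm{Re}\,\chi(y-x)\,d\mu$. So the identity holds with $\psi(h)=\langle\bar v,v_h\rangle/(2\|\bar v\|)\ge0$. For $h\in F_t$, minimality gives $\langle\bar v,v_h\rangle\ge\|\bar v\|^2$, which proves the bound. ∎

We use the Cameron–Martin formula in the following form. For bounded measurable $\Phi$,
$$\mathbb E\big[\Phi(f+\theta c_x)\,e^{-\theta Z_x-\theta^2/2}\big]=\mathbb E\,\Phi(f). \tag{5}$$

### C.2 Proof of Theorem 2

**Few clusters.** Set $t=16L^{5/2}\varepsilon$ and $\theta=L^{-1/2}$. Let $\mathcal Z$ be a maximal subset of $X_\varepsilon$ with pairwise $\rho$-distances greater than $2L\sqrt t$. We show that $\mathbb E|\mathcal Z|=O(1)$. If $F_t$ is empty then $|\mathcal Z|=1$, so assume Lemma 6 applies.

Put $a(x)=e^{-\Delta(x)/\varepsilon}$ and
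$$w_x=\frac{a(x)}{\sum_{y\in X}a(y)\,e^{-\theta\psi(y-x)/\varepsilon}}.$$
This is the probability of $x$ under the Gibbs distribution proportional to $\exp((f+\theta c_x)/\varepsilon)$. Apply (5) with $\Phi$ the Gibbs probability of $x$, and sum over $x$:
$$\mathbb E\sum_xw_x\,e^{-\theta Z_x-\theta^2/2}=1.$$
With overwhelming probability every $Z_x\le2\sqrt L$, and always $w_x\le1$. It follows that $\mathbb E\sum_xw_x=O(1)$.

Fix $z\in\mathcal Z$ and let $U_i=\{x\in X:\rho(x-z)\le i\sqrt t\}$. Write $a(U)=\sum_{x\in U}a(x)$. Since $a(U_0)\ge1/e$ and $a(X)\le N$, some $i\le L$ has $a(U_{i+1})\le2a(U_i)$.

For $x\in U_i$ and $y\notin U_{i+1}$, Lemma 6 gives $\theta\psi(y-x)/\varepsilon\ge L$. The denominator of $w_x$ is thus at most $a(U_{i+1})+Ne^{-L}\le3a(U_i)$. Hence $\sum_{x\in U_i}w_x\ge1/3$. These sets are disjoint for different $z$, so $|\mathcal Z|\le3\sum_xw_x$.

**Cells.** We partition $X$ into cells with the following property: adding at most $3L$ differences of points of a cell to a point of that cell stays inside $X$. A group is a single cell.

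On a grid, partition $\{1,\dots,M\}$ into intervals $I$ with $3L\,\mathrm{diam}(I)\le\mathrm{dist}(I,\{1,M\})$. The endpoints are singletons, and each dyadic range of distances needs $O(L)$ intervals. Products of these intervals give $O(L\log M)^d$ cells.

**Designs.** With overwhelming probability,
$$|2f(x)-f(x+u)-f(x-u)|\le2\sqrt L\,\rho(u)^2\quad\text{whenever }x,\ x\pm u\in X. \tag{6}$$

For each $z\in\mathcal Z$ and each cell, let $Y$ be the set of points of $X_\varepsilon$ in that cell within $\rho$-distance $2L\sqrt t$ of $z$. These sets cover $X_\varepsilon$. For each nonempty $Y$, choose $x_0\in Y$ and a maximal dissociated family $h_1,\dots,h_j$ in $Y-x_0$. The resulting core contains $Y$.

A point of the support has the form $x_0+u$, where $u$ is a sum of at most $m(2m+1)\le3L$ terms $\pm h_i$. So $x_0\pm u\in X$. Since $\rho(h_i)\le4L\sqrt t$, we also have $\rho(u)\le12L^2\sqrt t$. By (6),
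$$\Delta(x_0+u)\le\Delta(x_0+u)+\Delta(x_0-u)\le2\Delta(x_0)+2\sqrt L\,\rho(u)^2=O(L^7\varepsilon)\le L^8\varepsilon/2 .$$
Taking $J_\varepsilon$ to be $|\mathcal Z|$ times the number of cells proves the theorem. ∎

### C.3 Proof of Theorem 5

Following [Sca18], we compare $f$ with the shifted copy $f'=f(\cdot+h)$, which has the same law.

**No point is good for both.** Apply Lemma 6 at level $t/4$, and set $\theta=1/L$ and $\varepsilon=t/(128L^2)$. Let $x^*$ be the maximizer of $f$, with ties broken by a fixed order.

Let $E_x$ be the event that $x$ is the maximizer of $f-\theta c_x$, under the same order. Since $\psi\ge0$, this event implies $x=x^*$, so the $E_x$ are disjoint. By (5), their total probability is
$$\mathbb E\,e^{-\theta Z_{x^*}-\theta^2/2}\ge1-\theta\sqrt{2\log N}-\theta^2/2\ge0.9 .$$
On their union, every $y$ with $\rho(y-x^*)^2\ge t/4$ has $\Delta(y)\ge2\varepsilon$. By subadditivity of $\rho$, no point is then $\varepsilon$-optimal for both $f$ and $f'$.

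**Good points reveal little.** Fix such an $f$ that also satisfies (6), and put $b=2\sqrt L\,t$. Walk $j$ steps of size $h$ from $x$, in the direction given by the sign of $f(x+h)-f(x)$. Second differences are at most $b$, and the total gain is at most $\Delta(x)$. Hence $|f(x+h)-f(x)|\le\Delta(x)/j+bj$. Taking $j=1+\lfloor\sqrt{\Delta(x)/b}\rfloor$ gives
$$(f'(x)-f(x))^2\le8b\,\Delta(x)+2b^2 .$$

Let $r(f)$ be the algorithm's expected regret given $f$, and let $n=\min(T,1+\lfloor1/(8b^2)\rfloor)$. The first $n$ actions depend on $n-1$ observations. The Kullback–Leibler divergence between their laws under $f$ and $f'$ is therefore at most $4b\,r(f)+1/8$.

If $r(f)\le1/(32b)$, Pinsker's inequality bounds the total variation distance by $1/2$. Each of the first $n$ rounds then contributes at least $\varepsilon/2$ to $r(f)+r(f')$. In either case,
$$r(f)+r(f')\ge\min\Big(\frac1{32b},\frac{n\varepsilon}2\Big)\ge\frac{\min(Tt,1/t)}{L^{O(1)}}.$$
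This holds with probability at least $0.8$ over $f$, and the left side has expectation $2\,\mathrm{Reg}_T$. ∎
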